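# On the Implicit Bias of Infinite-Width Hypernetworks

Claude

*Autonomous unpublished manuscript*

## Abstract

A *hypernetwork* maps the description of a task to the weights of a *primary network* that solves it. Usually a whole manifold of primary networks fits each task, and we ask which of them training selects. We study an infinitely wide ReLU hypernetwork with a finite primary network, trained by gradient flow on a $d$-dimensional sphere of tasks. This flow has no gradient noise, step size or penalty, yet we show that for $d\ge3$ it is biased towards flat minima. The relevant sharpness is $\operatorname{tr}\mathcal K^p$, where $\mathcal K$ is the tangent kernel of the generated network and $p=(d-2)/(d+1)$. Almost surely, every non-degenerate uniform limit of the flow is, for every task, a critical point of this sharpness among the networks that fit the task. When initialized near a smooth family of solutions, the weights drift down its gradient. No such selection occurs for $d=1$. As a consequence, we obtain sigmoid primary networks of every width whose generated weights almost surely fail to converge uniformly.

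## 1 Introduction

We consider models $h(x,z)=g(z;f(x;w))$, in which the hypernetwork $f$ reads a task $x$ and writes the weights of the primary network $g$. In functional representation, for instance, $x$ is an image and $g$ predicts its intensity at a location $z$.

Littwin, Galanti, Wolf and Yang [13] studied these models at large width. When $f$ is infinitely wide, the generated weights start as a Gaussian process (GP) and evolve according to the Neural Tangent Kernel (NTK) of $f$. They showed that the dynamics of $h$ nevertheless remain non-linear when $g$ is finite, and presented this as an obstacle to optimization.

We ask what this non-linearity does when optimization succeeds: *which of the many primary networks that fit a task is generated?* One might expect the answer to depend on the initialization, as it does when $g$ is trained directly. We find instead a deterministic condition on the limit. The initial GP is too rough for the NTK to correct quickly, and its uncorrected part acts as weight noise on $g$. This noise decays, but for $d\ge 3$ its cumulative effect is infinite.

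Our contributions:

1. For $d\ge3$, we prove that non-degenerate uniform limits of training are critical, task by task, for the sharpness $\operatorname{tr}\mathcal K^{(d-2)/(d+1)}$. This holds for smooth primary networks of any width and depth.
2. Without assuming convergence, we compute the leading-order drift along the manifold of solutions and show that it decreases the average sharpness.
3. We show that no selection takes place for $d=1$, or for smooth initial weights near a solution.
4. We give one example in which the selected weights reveal $d$, and another in which the weights do not converge uniformly at any finite width of $g$.

### 1.1 Related Works

**Hypernetworks.** The name is due to [10], and initialization schemes are studied in [5]. The closest work is [13], whose GP and NTK descriptions we combine. Non-constant tangent kernels also arise in wide networks with a non-linear output or a bottleneck [15], and evolution equations for bottleneck networks are derived in [14]. These works do not identify the minimizer selected at large times.

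**Random initialization.** Bietti and Bach [2] computed the spectra of the two ReLU kernels. Chen, Li and Lin [6] showed that the initial GP has smoothness $3/(d+1)$ relative to the NTK, and deduced slow rates for regression. Their threshold is our $1-p$. Their dynamics are linear, so the initialization only shifts the regression target.

**Flat minima.** Label noise drives SGD to reduce the trace of the Hessian [3, 8, 12], as does injected weight noise [16]. At the edge of stability, suitable gradient methods reduce its top eigenvalue [1]. We borrow from these works the idea that fluctuations normal to a manifold of minimizers cause a drift along it. To our knowledge, neither the selection by a fixed random initialization under gradient flow nor the dimension-dependent exponent has appeared before. Our proofs use elementary forms of paralinearization [4] and of defect measures [9].

## 2 Setup

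**Hypernetworks.** Tasks $x$ are uniform on $\mathbb S^d$, and $dx$ denotes the uniform probability measure. The hypernetwork is a fully connected ReLU network of depth $L\ge2$, parameterized as in [13]. Its input is $(x,1)$, scaled so that the input kernel is $(1+x^\top x')/2$. The constant coordinate provides a first-layer bias.

At infinite width, its initial output $\xi:\mathbb S^d\to\mathbb R^P$ has independent centered GP coordinates with covariance $S$. Its NTK is $\Theta\cdot I$. We also write $\Theta$ for the integral operator, and $\mathcal H$ for its reproducing kernel Hilbert space, with inner product $\langle\cdot,\cdot\rangle$.

**Primary networks.** The primary network $g(z;v)$ is smooth in $v\in\mathbb R^P$. Each task prescribes its values at fixed points $z_1,\dots,z_k$, through a smooth label map $y:\mathbb S^d\to\mathbb R^k$. Let
$$\mathbf g(v)=(g(z_j;v))_{j\le k},\qquad J=\partial_v\mathbf g,\qquad \mathcal K=JJ^\top .$$
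Where $\mathcal K$ is invertible, put $J^+=J^\top\mathcal K^{-1}$ and $\Pi=I-J^+J$. The matrix $\Pi$ projects onto the tangent space of the level set of $\mathbf g$.

A *regular interpolant* is a continuous map $\bar v:\mathbb S^d\to\mathbb R^P$ such that $\mathbf g(\bar v(x))=y(x)$ and $\mathcal K(\bar v(x))$ is invertible for all $x$.

**Optimization.** The loss is $E=\frac12\int|\mathbf g(v(x))-y(x)|^2dx$. Following [11, 13], we take the width of $f$ to infinity first. Our object of study is the resulting kernel gradient flow on the population of tasks:
$$\dot v=-\Theta\big[J(v)^\top(\mathbf g(v)-y)\big],\qquad v(0)=\mu+\epsilon\xi. \tag{1}$$
The standard initialization is $\mu=0$, $\epsilon=1$. General $\mu\in\mathcal H$ and $\epsilon>0$ correspond to the hypernetwork $\mu+\epsilon f$ after a change of time.

Eq. 1 is a locally Lipschitz ODE in the space of continuous functions, and $\dot E=-\|\dot v\|_{\mathcal H}^2$. Hence $\|v(t)-v(0)\|_{\mathcal H}^2\le tE(0)$, and solutions exist for all time.

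## 3 Dynamics of the Generated Weights

**The initialization acts as weight noise.** A formal computation, which the proofs do not rely on, explains the exponent. Let $s_\ell$ and $\theta_\ell$ be the eigenvalues of $S$ and $\Theta$ on the $N_\ell$ spherical harmonics of degree $\ell$. Then $s_\ell N_\ell\asymp\ell^{-4}$ and $\theta_\ell\asymp\ell^{-d-1}$ (Lem. 1).

Near a minimizer with Hessian $B=J^\top J$, the degree-$\ell$ part of $\xi$ is multiplied by $e^{-t\theta_\ell B}$. The loss remaining at time $t$ is therefore about
$$\frac{\epsilon^2}2\sum_\ell s_\ell N_\ell\operatorname{tr}\big(Be^{-2t\theta_\ell B}\big)\approx c\,\epsilon^2t^{p-1}\mathcal R(v),$$
where
$$\mathcal R(v):=\operatorname{tr}\mathcal K(v)^p=\operatorname{tr}B^p,\qquad p:=\frac{d-2}{d+1}.$$
The flow can lower this loss by moving to a solution with smaller $\mathcal R$. When $p>0$, the resulting force is not integrable in time.

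We call a regular interpolant *stationary* if $\Pi\nabla\mathcal R=0$ at $\bar v(x)$ for every $x$. Equivalently, each $\bar v(x)$ is a critical point of $\mathcal R$ on $\{v:\mathbf g(v)=y(x)\}$.

**Theorem 1 (Selection).** *Let $d\ge3$. For each regular interpolant $\bar v$ that is not stationary, there is a deterministic $\delta(\bar v)>0$ such that the following holds. Almost surely, for all such $\bar v$, all $\mu\in\mathcal H$ and all $\epsilon>0$,*
$$\limsup_{t\to\infty}\|v(t)-\bar v\|_\infty\ge\delta(\bar v).$$
*In particular, if $v(t)\to v_\infty$ uniformly and $\mathcal K(v_\infty(x))$ is invertible for all $x$, then $v_\infty$ is a stationary interpolant.*

The labels impose $k$ equations on the $P$ weights of each task, and Thm. 1 supplies $P-k$ more. These involve neither the depth of $f$ nor the scale or realization of its initialization.

The next result gives the direction and speed of the motion. For a smooth regular interpolant $v_*$, let $\mathcal T=\{\psi\in\mathcal H:J(v_*)\psi=0\}$. Define the gradient $\gamma\in\mathcal T$ of the average sharpness by
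$$\langle\gamma,\psi\rangle=\int\nabla\mathcal R(v_*)\cdot\psi\,dx\qquad\text{for all }\psi\in\mathcal T .$$
It vanishes exactly when $v_*$ is stationary.

**Theorem 2 (Drift towards flat minima).** *Let $d\ge3$, $v(0)=v_*+\epsilon\xi$ and $T=(\tau/\epsilon^2)^{1/p}$. There is $c_0=c_0(d,L)>0$ such that, almost surely,*
$$\lim_{\tau\to0}\ \limsup_{\epsilon\to0}\ \frac1\tau\big\|v(T)-v_*+c_0\tau\gamma\big\|_\infty=0 .$$

Thus the loss stays $O(\epsilon^2)$, while $\int\mathcal R\,dx$ drops by $c_0\tau\|\gamma\|^2_{\mathcal H}+o(\tau)$. If $\gamma\ne0$, this drop does not vanish with $\epsilon$.

Roughness is essential to both results. Let $\mathcal H^+$ be the space with norm $\|\psi\|_+=\|\Theta^{-5/8}\psi\|_{L^2}$, which is slightly smaller than $\mathcal H$.

**Theorem 3 (No selection without roughness).** *Let $d\ge1$ and let $v_*$ be a smooth regular interpolant. If $\|v(0)-v_*\|_+$ is small enough, the flow converges in $\mathcal H$ to a regular interpolant within distance $C\|v(0)-v_*\|_+$ of $v_*$.*

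*If $d=1$ and the initialization is standard, then for every regular interpolant $\bar v$ and every $\delta>0$, the flow has positive probability of converging uniformly to a regular interpolant within $\delta$ of $\bar v$.*

**Remark 1.** The proofs use the smoothness of $g$ only near the range of the interpolant. They therefore cover ReLU primary networks when no pre-activation vanishes there, for any trajectory with $v(t)-v(0)\in\mathcal H$.

## 4 Shallow Primary Networks

Throughout this section $d\ge3$. In the first example, the stationarity condition determines the limit up to sign.

**Corollary 1.** *Let $g(z;\alpha,\beta)=\alpha\,\beta^\top z$, with $\alpha\in\mathbb R$, $\beta\in\mathbb R^k$ and $z_j=e_j$. Assume that $y$ never vanishes. Almost surely, if the flow converges uniformly with zero limiting loss, then for every task the limiting ratio $R=|\beta|^2/\alpha^2$ is the unique positive root of*
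$$R-1=(k-1)(R+1)^{3/(d+1)}.$$

For $k=2$ and $d=5$ this gives $R=3$. Minimizing the trace of the Hessian would give $R=2$, and minimizing the norm of the weights would give $R=1$. Training $g$ directly conserves $|\beta|^2-\alpha^2$, so it can produce any ratio.

In the second example the stationarity condition has no solution.

**Corollary 2.** *Let $g(z;\alpha,\beta)=\sqrt{2/m}\sum_{j=1}^m\alpha_j\phi(\beta_jz)$, where $\phi$ is smooth and $\phi,\phi'>0$, as for the sigmoid and softplus. Let $k=1$ and $z_1=1$, and assume that $y$ vanishes at some task. For every width $m$, the generated weights almost surely do not converge uniformly as $t\to\infty$.*

Here $\mathcal K>0$ everywhere, so each task's loss has no critical points other than global minima. The result is consistent with the hyperkernel limit of [13], in which $m\to\infty$ is taken first.

## 5 Conclusions

The mismatch between the GP and the NTK of a hypernetwork regularizes the primary network. The regularizer is a fractional power of the Hessian's spectrum, and it approaches the trace as the dimension of the task space grows.

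Thm. 1 is a necessary condition on limits. We do not prove convergence for $d\ge3$, and Cor. 2 shows that convergence requires further assumptions. Whether strict local minimizers of $\mathcal R$ attract the flow is open. So is the case $d=2$, where the formal computation suggests $\log\det\mathcal K$. Our results concern Eq. 1, and we have not quantified how wide a hypernetwork, or how many sampled tasks, are needed to observe the drift.

## A Proofs of the Main Results

**Terminology and Notations.** From now on $f$ denotes a generic function on $\mathbb S^d$, with degree-$\ell$ component $f_\ell$. The $L^2$ inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$. We write $\rho=\mathbf g(v)-y$ and $G=J(v)^\top\rho$, so that $\dot v=-\Theta G$.

For $T\ge1$, let
$$D_T=(\Theta+T^{-1})^{-1/2},\qquad \|f\|_T=\|D_Tf\|,\qquad \|f\|_T^*=\|D_T^{-1}f\| .$$
Then $\|f\|\le C\|f\|_T$. Minimizing degree by degree gives
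$$\|f\|_T^2=\min\{T\|f'\|^2+\|f''\|_{\mathcal H}^2:\ f=f'+f''\}. \tag{2}$$

By Lem. 1 below, $\mathcal H$ is the Sobolev space $H^{(d+1)/2}$, which embeds compactly in the continuous functions. We use two standard facts.

- **Moser estimates** [17, Ch. 13]. For $s>0$,
$$\|ff'\|_{H^s}\le C(\|f\|_\infty\|f'\|_{H^s}+\|f\|_{H^s}\|f'\|_\infty).$$
For smooth $F$, we have $\|F(\cdot,f)\|_{H^s}\le C(1+\|f\|_{H^s})$, where $C$ depends on $F$ and on a bound for $\|f\|_\infty$.
- **Smooth truncation** [7, Sec. 2.6]. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The operators $V_Kf=\sum_\ell\chi(\ell/K)f_\ell$ are uniformly bounded in the supremum norm.

The first fact and Eq. 2 give
$$\|bf\|_T\le C\|b\|_{\mathcal H}\|f\|_T. \tag{3}$$

Fix a regular interpolant $\bar v$. Choose $\delta_0\in(0,1)$ such that $\mathcal K$ is invertible on the closed $2\delta_0$-neighborhood of its range, and extend $J^+$ and $\Pi$ smoothly from that set to $\mathbb R^P$.

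There are smooth regular interpolants $v_*$ arbitrarily close to $\bar v$. Indeed, take a smooth approximation $v_1$ and solve $\mathbf g(v_1+J^+(v_1)\zeta)=y$ for small $\zeta(x)$ by the implicit function theorem. We write $q=v-v_*$. Constants $C$ are deterministic and may depend on the model and on $\bar v$. Constants $C_*$ may also depend on $v_*$.

### A.1 Useful Lemmas

**Lemma 1.** *All $s_\ell$ and $\theta_\ell$ are positive. Moreover, $s_\ell\sim c_S\ell^{-d-3}$ and $\theta_\ell\sim c_\Theta\ell^{-d-1}$ with $c_S,c_\Theta>0$, and $\xi$ is almost surely continuous.*

*Proof.* As functions of $x^\top x'$, the kernels are $S=S^L$ and $\Theta=\Theta^L$, where
$$S^1=\Theta^1=\tfrac{1+x^\top x'}2,\qquad S^{l+1}=\kappa_1(S^l),\qquad\Theta^{l+1}=\Theta^l\kappa_0(S^l)+S^{l+1}.$$
Here $\kappa_0(u)=1-\arccos(u)/\pi$ and $\kappa_1(u)=u\kappa_0(u)+\sqrt{1-u^2}/\pi$.

Both kernels are smooth on $[-1,1)$. By induction, at $x^\top x'=1-t$ they are convergent power series in $t^{1/2}$, with
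$$S=1-t/2+ct^{3/2}+O(t^2),\qquad \Theta=L-c't^{1/2}+O(t),\qquad c,c'>0 .$$
By [2, Thm. 1], such a kernel, with leading non-integer power $t^\nu$, has eigenvalues asymptotic to a non-zero multiple of $\ell^{-d-2\nu}$.

The functions $\kappa_0,\kappa_1$ have non-negative Taylor coefficients and are not polynomials. Because of the form of $S^1$, every power of $x^\top x'$ then has a positive coefficient in both kernels. Hence all eigenvalues are positive. Continuity of $\xi$ follows from Kolmogorov's criterion. ∎

**Lemma 2.** *(a) For continuous $b$ and $\varphi\in C_c[0,\infty)$, the commutator $[\varphi(T\Theta),b]$ tends to $0$ in $L^2$ operator norm as $T\to\infty$.*

*(b) For smooth $b$ and $\eta>0$, we have $\|[D_T,b]f\|\le\eta\|f\|_T+C_{b,\eta}\|f\|$ for all $T\ge1$.*

*Proof.* Multiplication by a polynomial $b$ changes degrees by at most $\deg b$. So if an operator $\lambda$ acts on degree $\ell$ by the scalar $\lambda_\ell$, then
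$$\|[\lambda,b]f\|\le\|b\|_\infty\sum_{|j|\le\deg b}\Big(\sum_\ell|\lambda_{\ell+j}-\lambda_\ell|^2\|f_\ell\|^2\Big)^{1/2}.$$
By Lem. 1, $\theta_{\ell+j}/\theta_\ell\to1$. In (a), this implies $\sup_\ell|\lambda_{\ell+j}-\lambda_\ell|\to0$. In (b), it implies $\lambda_{\ell+j}/\lambda_\ell\to1$ uniformly in $T$, while $\lambda_\ell\le\theta_\ell^{-1/2}$ handles finitely many $\ell$.

For general $b$, approximate by polynomials. In (a) do so uniformly, and in (b) do so in $\mathcal H$, using Eq. 3. ∎

**Lemma 3.** *Let $q$ be continuous, with $\|v_*-\bar v\|_\infty\le\delta$ and $\|q\|_\infty\le\delta\le\delta_0$. For all $T\ge1$,*
$$\big|(G,q)-\|\rho\|^2\big|\le\|G\|_T^*\,\|q\|_\infty\big(C\|q\|_T+C_*\|q\|\big). \tag{4}$$
*Moreover, for every smooth $F(x,v)$,*
$$\big\|D_T\big(F(v)-F(v_*)\big)-\partial_vF(\bar v)D_Tq\big\|\le C\delta\|q\|_T+C_*\|q\|. \tag{5}$$
*In Eq. 5, both constants may depend on $F$, and $C_*$ may depend on $\delta$.*

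*Proof.* Consider $W(q)=Q(x,v_*,q)[q,q]$, where $Q$ is a smooth family of bilinear maps. We claim that
$$\|W(q)\|_T\le\|q\|_\infty\big(C\|q\|_T+C_*\|q\|\big). \tag{6}$$
Let $\tilde q=V_Kq$ with $K=\lceil T^{1/(d+1)}\rceil$. Then $\|\tilde q\|_\infty\le C\|q\|_\infty$, and Lem. 1 gives
$$\|\tilde q\|_{\mathcal H}+\sqrt T\|q-\tilde q\|\le C\|q\|_T.$$
A pointwise bound therefore yields $\sqrt T\|W(q)-W(\tilde q)\|\le C\|q\|_\infty\|q\|_T$. The Moser estimates yield
$$\|W(\tilde q)\|_{\mathcal H}\le C\|q\|_\infty\big(\|\tilde q\|_{\mathcal H}+(1+\|v_*\|_{\mathcal H})\|\tilde q\|_\infty\big).$$
By the compact embedding, $(1+\|v_*\|_{\mathcal H})\|\tilde q\|_\infty\le\|\tilde q\|_{\mathcal H}+C_*\|\tilde q\|$. Now Eq. 2 proves Eq. 6.

For Eq. 4, take $W=J^+(v)\big(J(v)q-\mathbf g(v)+\mathbf g(v_*)\big)$. It vanishes to second order at $q=0$, and $G\cdot W=G\cdot q-|\rho|^2$.

For Eq. 5, take $W=F(v)-F(v_*)-\partial_vF(v_*)q$. Apply Lem. 2(b) with $b=\partial_vF(v_*)$ and $\eta=\delta$, and use $\|b-\partial_vF(\bar v)\|_\infty\le C\delta$. ∎

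**Lemma 4.** *Let $d\ge3$. There is $c_1=c_1(d,L)>0$ such that the following holds almost surely. For some $C_\xi<\infty$ and all $T\ge1$, we have $\|\xi\|_T\le CT^{p/2}+C_\xi$. For all continuous matrix functions $b$ and all $\varphi_1,\varphi_2\in C_c[0,\infty)$,*
$$T^{1-p}\big(\varphi_1(T\Theta)\xi,\ b\,\varphi_2(T\Theta)\xi\big)\longrightarrow c_1\int\operatorname{tr}b\,dx\int_0^\infty\varphi_1(\sigma)\varphi_2(\sigma)\,\sigma^{-p}d\sigma .$$

*Proof.* Fix a polynomial $b$ and an integer $j$. By the addition theorem, $(\xi_{\ell+j},b\xi_\ell)$ has mean $1_{j=0}\,s_\ell N_\ell\int\operatorname{tr}b$. It is a Gaussian form whose matrix has bounded norm and rank $O(N_\ell)$, so its variance is $O(s_\ell^2N_\ell)$.

Since $N_\ell\sim c\ell^{d-1}$, we have $\sum1/N_\ell<\infty$. Chebyshev's inequality and the Borel–Cantelli lemma give
$$(\xi_{\ell+j},b\xi_\ell)=s_\ell N_\ell\Big(1_{j=0}\int\operatorname{tr}b\,dx+o(1)\Big)$$
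almost surely. By linearity in $b$, this holds simultaneously for all polynomials $b$ and all $j$.

In particular, $\|\xi_\ell\|^2\le C\ell^{-4}$ for all large $\ell$. The first claim follows from $\|\xi\|_T^2\le\sum_\ell\min(T,\theta_\ell^{-1})\|\xi_\ell\|^2$.

By Lem. 1, $T^{1-p}\sum_{\ell:\,T\theta_\ell\le\sigma}s_\ell N_\ell\to c_1\sigma^{1-p}/(1-p)$ for some $c_1>0$ and every $\sigma>0$. This proves the second claim for polynomial $b$. Uniform approximation proves it for continuous $b$. ∎

Until the end of Sec. A.4, we assume $d\ge3$ and fix a continuous $\xi$ satisfying Lem. 4. The arguments are then deterministic.

**Lemma 5.** *There are $\eta_0,A_0>0$, depending only on the model and on $\bar v$, with the following property. Let $T_1\ge1$ and $\|v_*-\bar v\|_\infty\le\delta_0$. Consider a trajectory with $\|q\|_\infty\le\delta_0$ on $[0,T_1]$ and $\|q(0)-\epsilon\xi\|_{\mathcal H}\le h$. Assume that*
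$$\big|(G,q)-\|\rho\|^2\big|\le\|G\|^*_T(\eta_0\|q\|_T+h)\qquad(1\le T\le T_1,\ t\le T). \tag{7}$$
*Then, for $1\le T\le T_1$,*
$$\sup_{t\le T}\|q\|_T+\int_0^T\|G\|_T^*\,dt\le A_0\big(\epsilon T^{p/2}+(h+\epsilon C_\xi)T^{p/4}\big).$$

*Proof.* Put
$$\Lambda_T=\int_0^T\|\dot v\|_{\mathcal H}\,dt,\qquad e_T^2=\int_0^T\|\rho\|^2dt,\qquad b_T=h+\|q(0)\|_T .$$
Since $(\|G\|_T^*)^2=\|\dot v\|_{\mathcal H}^2+\|G\|^2/T$, we have
$$\sup_{t\le T}\|q\|_T\le\|q(0)\|_T+\Lambda_T,\qquad \Lambda_T\le\int_0^T\|G\|_T^*\,dt\le\Lambda_T+Ce_T. \tag{8}$$
Split $q(0)=f'+f''$ optimally in Eq. 2. Then
$$\tfrac12\tfrac{d}{dt}\|q-f'\|_{\mathcal H}^2=-(G,q)+(G,f').$$
Integrating, and using Eqs. 7 and 8 with $\eta_0\le1$, we get
$$e_T^2\le\tfrac12b_T^2+Ce_Tb_T+(\Lambda_T+Ce_T)(\eta_0\Lambda_T+b_T).$$
By Young's inequality, $e_T\le C\sqrt{\eta_0}\,\Lambda_T+Cb_T/\sqrt{\eta_0}$.

The identity $\dot E=-\|\dot v\|_{\mathcal H}^2$ and the monotonicity of $E$ give
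$$\Lambda_T-\Lambda_{T/2}\le\sqrt{(T/2)E(T/2)}\le e_T.$$
Fixing $\eta_0$ small enough, we obtain $\Lambda_T\le2^{p/4}\Lambda_{T/2}+Cb_T$. Also $\Lambda_1\le\sqrt{E(0)}\le Cb_1$, and $b_T$ is non-decreasing. Iteration yields
$$\Lambda_T\le C\sum_{j\ge0:\ 2^j\le T}2^{jp/4}\,b_{T/2^j}.$$
By Lem. 4, $b_T\le2h+\epsilon C_\xi+C\epsilon T^{p/2}$. Summing the geometric series bounds $\Lambda_T$, and hence $e_T$, as required. Eq. 8 completes the proof. ∎

### A.2 Main Technical Lemma

Set $c_0=2^{p-2}\Gamma(1-p)\,c_1/p^2$.

**Lemma 6.** *Fix a smooth $\psi:\mathbb S^d\to\mathbb R^P$ and $A,\eta>0$. Every $\delta>0$ below a deterministic threshold has the following property. Let $\|v_*-\bar v\|_\infty\le\delta$. Let $v_n=v_*+q_n$ be trajectories of the flow, and let $\epsilon_n>0$, $T_n\to\infty$ and $a_n=\epsilon_nT_n^{p/2}$. Assume that:*

1. *$\|q_n(0)-\epsilon_n\xi\|_{\mathcal H}=o(a_n)$.*
2. *$\sup_{t\le T_n}\|q_n\|_\infty\le\delta$ and $\sup_{t\le T_n}\|q_n\|=o(a_n)$.*
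3. *$\sup_{t\le T_n}\|q_n\|_{T_n}+\int_0^{T_n}\|G_n\|^*_{T_n}dt\le Aa_n$.*

*Then*
$$\limsup_n\left|\frac{\langle v_n(T_n)-v_n(0),\,\Pi(v_*)\psi\rangle}{a_n^2}+c_0\int\nabla\mathcal R(\bar v)\cdot\Pi(\bar v)\psi\,dx\right|\le\eta .$$

*Proof.* We drop the index $n$, and write $\bar J=J(\bar v)$ and $B=\bar J^\top\bar J$. Fix $\omega\ge1$ and a continuous $\varphi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\omega]$ and $0$ on $[2\omega,\infty)$. The operator $\Phi=\varphi(T\Theta)$ retains the high degrees, and $1-\Phi^2$ has finite rank. Let
$$U=D_Tq,\qquad Z=\sqrt T\,\Phi q .$$

We write $\mathfrak e$ for any scalar or $L^2$ function whose size, uniformly in $t\le T$, has limit superior at most $C_\omega\delta$ as $n\to\infty$. The constant $C_\omega$ may depend on $\omega,\psi,A$, but not on $\delta$, $v_*$ or $\xi$.

By Eq. 5 and assumptions 2 and 3, every fixed smooth $F$ satisfies
$$D_T\big(F(v)-F(v_*)\big)=\partial_vF(\bar v)\,U+\mathfrak ea. \tag{9}$$
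We have $\sqrt T\Phi=\tilde\varphi(T\Theta)D_T$ with $\tilde\varphi(\sigma)=\varphi(\sigma)\sqrt{1+\sigma}$. Thus $\|Z\|\le C_\omega a$, and Lem. 2(a) gives
$$\sqrt T\,\Phi\big(F(v)-F(v_*)\big)=\partial_vF(\bar v)\,Z+\mathfrak ea. \tag{10}$$
Both $\rho$ and $G$ vanish at interpolants, so in particular
$$\sqrt T\,\Phi\rho=\bar JZ+\mathfrak ea,\qquad\sqrt T\,\Phi G=BZ+\mathfrak ea. \tag{11}$$

**The low degrees stay small.** Let $I(t)=(q,(1-\Phi^2)\Theta^{-1}q)$. Then
$$\tfrac12\dot I=-(G,q)+(\Phi G,\Phi q).$$
By Eq. 4, $(G,q)=\|\rho\|^2+\mathfrak ea\|G\|_T^*$. By Eq. 11, $(\Phi G,\Phi q)=\|\Phi\rho\|^2+\mathfrak ea^2/T$. Since $\|\Phi\rho\|\le\|\rho\|$, integration and assumption 3 give $I(t)\le I(0)+\mathfrak ea^2$.

Only degrees with $T\theta_\ell>\omega$ contribute to $I$. Assumption 1 and Lem. 4 therefore give
$$\sqrt{I(0)}\le\sqrt2\,\epsilon\|\xi\|_{T/\omega}+o(a)\le(C\omega^{-p/2}+o(1))a.$$
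It follows that
$$\|(1-\Phi^2)U\|\le\sqrt{I}\le\big(C\omega^{-p/2}+|\mathfrak e|^{1/2}\big)a. \tag{12}$$

**The high degrees evolve linearly.** Let $\Sigma=\varsigma(T\Theta)$, where $\varsigma\in C_c[0,\infty)$ is the identity on $[0,2\omega]$. In the time $r=t/T\in[0,1]$, Eq. 11 gives
$$\partial_rZ=-\Sigma\sqrt T\,\Phi G=-\Sigma BZ+\mathfrak ea .$$
The operator $\Sigma B$ has norm at most $C_\omega$, so Duhamel's formula yields $Z=e^{-r\Sigma B}Z(0)+\mathfrak ea$.

By assumption 1, $Z(0)=\epsilon\sqrt T\Phi\xi+o(a)$. By Lem. 2(a), $(\Sigma B)^j-B^j\Sigma^j\to0$ in operator norm for each $j$. Dominated convergence in the exponential series gives
$$Z=\epsilon\sqrt T\sum_{j\ge0}\frac{(-r)^j}{j!}B^j\Sigma^j\Phi\xi+\mathfrak ea .$$
Note that $\epsilon^2T/a^2=T^{1-p}$. For a fixed continuous matrix function $M$, applying Lem. 4 term by term shows that
$$\frac{(BZ,MZ)}{a^2}=c_1\int\!\!\int_0^\infty\varphi(\sigma)^2\operatorname{tr}\big(MBe^{-2r\sigma B}\big)\sigma^{-p}\,d\sigma\,dx+\mathfrak e. \tag{13}$$

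**The tangential motion.** Let $Y(x,v)=\Pi(v)\psi(x)$, $M=\partial_vY(\bar v)$ and $\Delta=Y(v)-Y(v_*)$. Since $JY=0$, we have $G\cdot Y(v)=0$ pointwise. Hence
$$\frac d{dt}\langle v(t)-v(0),Y(v_*)\rangle=-(G,Y(v_*))=(G,\Delta),$$
and we split
$$(G,\Delta)=(\Phi G,\Phi\Delta)+\big(D_T^{-1}G,\ (1-\Phi^2)D_T\Delta\big).$$
By Eqs. 10 and 11, the first term equals $T^{-1}\big((BZ,MZ)+\mathfrak ea^2\big)$.

By Eq. 9 and Lem. 2(a), $(1-\Phi^2)D_T\Delta=M(1-\Phi^2)U+\mathfrak ea$. Eq. 12 and assumption 3 then bound the time integral of the second term. Together with Eq. 13, this gives
$$\limsup_n\left|\frac{\langle v(T)-v(0),Y(v_*)\rangle}{a^2}-\mathcal I_\omega\right|\le CA\|M\|_\infty\,\omega^{-p/2}+C_\omega\sqrt\delta, \tag{14}$$
where $\mathcal I_\omega$ is the integral over $r\in[0,1]$ of the main term in Eq. 13.

For $\lambda\ge0$,
$$\int_0^1\!\!\int_0^\infty\lambda e^{-2r\sigma\lambda}\sigma^{-p}\,d\sigma\,dr=\frac{2^{p-1}\Gamma(1-p)}p\,\lambda^p .$$
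By dominated convergence, $\mathcal I_\omega\to2pc_0\int\operatorname{tr}(MB^p)\,dx$ as $\omega\to\infty$.

It remains to identify this trace. Differentiate $JY=0$ in $v$. By the symmetry of the second derivatives of $\mathbf g$, we get $JM=-\partial_YJ$ at $\bar v$, where $\partial_Y$ is the derivative in direction $Y$. Since $B^p=J^\top\mathcal K^{p-1}J$,
$$\operatorname{tr}(MB^p)=-\operatorname{tr}\big((\partial_YJ)J^\top\mathcal K^{p-1}\big)=-\frac1{2p}\nabla\mathcal R\cdot Y .$$
The lemma follows from Eq. 14 by choosing first $\omega$ large and then $\delta$ small. ∎

### A.3 Proof of Thm. 1

Since $\bar v$ is not stationary, there is a smooth $\psi$ with $c_0\int\nabla\mathcal R(\bar v)\cdot\Pi(\bar v)\psi\,dx=2$. Take $\delta\le\delta_0$ from Lem. 6 with $A=2A_0$ and $\eta=1$. Decrease it so that $C\delta\le\eta_0$ for the constant $C$ in Eq. 4. Choose a smooth regular interpolant $v_*$ within $\delta/2$ of $\bar v$.

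Suppose that $\limsup_t\|v(t)-\bar v\|_\infty<\delta/2$. After shifting the origin of time, $\|q(t)\|_\infty\le\delta$ for all $t\ge0$. We still have $q(0)-\epsilon\xi\in\mathcal H$, because increments of the flow lie in $\mathcal H$. By Eq. 4, the hypotheses of Lem. 5 hold for all $T_1$ with a single finite $h$.

Apply Lem. 6 to this trajectory with $T_n=n$ and $\epsilon_n=\epsilon$. Assumptions 1 and 2 hold because $a_n\to\infty$. Assumption 3 holds for large $n$ by Lem. 5. We conclude that
$$|\langle v(n)-v(0),\Pi(v_*)\psi\rangle|\ge(1-o(1))\,a_n^2 .$$
However, assumption 3 also gives $\|v(n)-v(0)\|_{\mathcal H}\le Aa_n$, so the left side is $O(a_n)$. This contradiction proves the first claim, with $\delta(\bar v)=\delta/2$.

If $v(t)\to v_\infty$ uniformly, then $\dot v$ converges to $-\Theta G(v_\infty)$, which must therefore vanish. Since $\Theta$ is injective and $\mathcal K(v_\infty)$ is invertible, $v_\infty$ is a regular interpolant. By the first claim, it is stationary. ∎

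### A.4 Proof of Thm. 2

Take $\bar v=v_*$ and write $u(t)=v(t)-v(0)$.

**Bounds on the trajectory.** By Eq. 4 and $\|q\|\le C\|q\|_T$, there is $\delta_1\in(0,\delta_0]$ such that Eq. 7 holds with $h=0$ while $\|q\|_\infty\le\delta_1$. For $t\le1$ we have $\|u\|_{\mathcal H}\le\sqrt{E(0)}=O(\epsilon)$. Also $\epsilon T^{p/2}=\sqrt\tau$, and $\epsilon T^{p/4}\to0$ as $\epsilon\to0$.

For small $\epsilon$, Lem. 5 thus gives $\|u(t)\|_{\mathcal H}\le2A_0\sqrt\tau$ for $t\le T$, up to the first time at which $\|q\|_\infty=\delta_1$. Since $\|q\|_\infty\le\epsilon\|\xi\|_\infty+C\|u\|_{\mathcal H}$, that time exceeds $T$ when $\tau$, and then $\epsilon$, are small. Hence assumption 3 of Lem. 6 holds with $a=\sqrt\tau$ and $A=2A_0$.

For $\psi\in\mathcal T$ we have $\frac d{dt}\langle u,\psi\rangle=\big(G,(\Pi(v)-\Pi(v_*))\psi\big)$. Eqs. 3 and 5 then give
$$|\langle u(t),\psi\rangle|\le C\tau\|\psi\|_{\mathcal H}\qquad(t\le T). \tag{15}$$

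Fix a small $\tau$. Let $u_\infty$ be any weak limit in $\mathcal H$ of $u(t_\epsilon)$, along a sequence $\epsilon\to0$ with $t_\epsilon\le T$. The convergence is also uniform. Since $E(0)\to0$, we have $\mathbf g(v_*+u_\infty)=y$. Taylor's formula and the Moser estimates give $\|J(v_*)u_\infty\|_{\mathcal H}\le C\|u_\infty\|_{\mathcal H}^2$. Therefore
$$\operatorname{dist}(u_\infty,\mathcal T)\le\|J^+(v_*)J(v_*)u_\infty\|_{\mathcal H}\le C\|u_\infty\|^2_{\mathcal H}.$$
Combining this with Eq. 15 and $\|u_\infty\|_{\mathcal H}\le C\sqrt\tau$, we get
$$\|u_\infty\|_{\mathcal H}\le C\tau,\qquad\operatorname{dist}(u_\infty,\mathcal T)\le C\tau^2. \tag{16}$$
As the times $t_\epsilon$ were arbitrary, $\limsup_{\epsilon\to0}\sup_{t\le T}\|q\|_\infty\le C\tau$.

**Identifying the limit.** Suppose that the theorem fails. Then there are $\tau_n\to0$ and weak limits $u_n$ of $u(T)$, taken as $\epsilon\to0$ at $\tau=\tau_n$, such that $\|u_n/\tau_n+c_0\gamma\|_\infty$ is bounded away from zero.

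Fix a smooth $\psi$. Along the sequence defining $u_n$, choose $\epsilon_n$ so small that $T_n\ge n$, assumption 3 holds, and
$$\sup_{t\le T_n}\|q\|_\infty\le2C\tau_n,\qquad|\langle u(T_n)-u_n,\Pi(v_*)\psi\rangle|\le\tau_n/n .$$
Since $\tau_n=o(a_n)$ and $\tau_n\to0$, Lem. 6 applies for every $\eta>0$. It gives
$$\langle u_n/\tau_n+c_0\gamma,\ \Pi(v_*)\psi\rangle\to0 .$$
The functions $\Pi(v_*)\psi$ with smooth $\psi$ are dense in $\mathcal T$. With Eq. 16, this shows that $u_n/\tau_n\to-c_0\gamma$ weakly in $\mathcal H$, and hence uniformly. This is a contradiction. ∎

### A.5 Proof of Thm. 3

Take $\bar v=v_*$ and put $t'=1+t$. We argue on the maximal interval on which $\|q\|_{\mathcal H}$ is below a small constant that ensures $\|q\|_\infty\le\delta_0$. The trajectory remains in $\mathcal H^+$, because $\Theta$ maps $L^2$ boundedly into $\mathcal H^+$.

For $\theta>0$,
$$\theta^{3/4}\le t'^{1/4}(\theta+1/t'),\qquad \theta^{-1}\le t'+t'^{-1/4}\theta^{-5/4}.$$
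The Moser estimates give $\|\rho\|_+\le C\|q\|_+$. With $X=t'^{-1/4}\|q\|_+^2$, it follows that
$$\|\dot v\|_+^2\le t'^{1/4}\big(\|\dot v\|_{\mathcal H}^2+C\|\rho\|^2/t'\big),\qquad\|\rho\|_{\mathcal H}^2\le t'\|\rho\|^2+CX. \tag{17}$$
By Young's inequality and the first bound,
$$\dot X\le-\frac X{8t'}+C_1\big(t'\|\dot v\|_{\mathcal H}^2+\|\rho\|^2\big).$$

Let $\mathcal J$ be multiplication by $J(v)$, acting between the vector-valued spaces $\mathcal H$, and let $\mathcal J^*$ be its adjoint in those spaces. Multiplication by $J^+(v)$ is a bounded right inverse, so $\mathcal J\mathcal J^*$ is bounded above and below. Also $\|\dot{\mathcal J}\|\le C\|\dot v\|_{\mathcal H}$.

Since $\dot v=-\mathcal J^*\Theta\rho$, we have $\dot\rho=-\mathcal J\mathcal J^*\Theta\rho$. Thus $N=\langle\rho,(\mathcal J\mathcal J^*)^{-1}\rho\rangle$ satisfies
$$\dot N\le-2\|\rho\|^2+C\|\dot v\|_{\mathcal H}N .$$
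Finally, $\frac d{dt}(t'E)=\frac12\|\rho\|^2-t'\|\dot v\|^2_{\mathcal H}$.

Set $\Psi=X+(C_1+2)t'E+(C_1+1)N$. Adding these three relations gives
$$\dot\Psi\le-\frac X{8t'}-\|\rho\|^2-2t'\|\dot v\|^2_{\mathcal H}+C\|\dot v\|_{\mathcal H}N\le-\frac{2c\Psi-C\Psi^2}{t'}$$
for some $c>0$. The last step uses Young's inequality and $\Psi\le C(X+t'\|\rho\|^2)$, which follows from Eq. 17.

We have $\Psi(0)\le C\|q(0)\|_+^2$. If this is small, then $\Psi\le\Psi(0)t'^{-c}$, and so $E\le C\|q(0)\|_+^2t'^{-1-c}$. By Cauchy–Schwarz, the length of the trajectory in $\mathcal H$ over $2^j\le t'\le2^{j+1}$ is at most $C\|q(0)\|_+2^{-jc/2}$. Summing over $j$ shows that the maximal interval is infinite and that the flow converges as claimed.

For $d=1$, Lem. 1 gives $\sum_\ell s_\ell N_\ell\theta_\ell^{-5/4}<\infty$, so $\xi$ is a Gaussian element of $\mathcal H^+$. It has full support because every $s_\ell$ is positive. The second claim follows from the first, applied to a smooth regular interpolant close to the given one. ∎

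### A.6 Proofs of the Results in Sec. 4

*Proof of Cor. 1.* Interpolation means $\beta=y/\alpha$ with $\alpha\ne0$. Then $\mathcal K=\alpha^2I+\beta\beta^\top$ is invertible, and
$$\mathcal R=(k-1)|\alpha|^{2p}+\big(\alpha^2+|y|^2/\alpha^2\big)^p .$$
By Thm. 1, the derivative in $\log\alpha^2$ vanishes at the limit. This reads $(k-1)+(1+R)^{p-1}(1-R)=0$, which is the stated equation. The function $R-1-(k-1)(R+1)^{1-p}$ is convex, negative at $0$ and tends to $+\infty$, so its positive root is unique. ∎

*Proof of Cor. 2.* Use the global coordinates $\beta_j$ and $\zeta_j=\alpha_j\phi(\beta_j)$, and put $\vartheta=(\phi'/\phi)^2>0$. Then
$$\mathcal K=\frac2m\sum_j\big(\phi(\beta_j)^2+\zeta_j^2\,\vartheta(\beta_j)\big)>0 .$$
By Thm. 1, any uniform limit is a stationary interpolant. At a task with $y=0$, it is therefore a critical point of $\mathcal K$ subject to $\sum_j\zeta_j=0$.

The Lagrange condition says that $\zeta_j\vartheta(\beta_j)$ does not depend on $j$. The $\zeta_j$ thus have a common sign, and so they all vanish. But then $\partial_{\beta_j}\mathcal K=\frac4m\phi(\beta_j)\phi'(\beta_j)>0$, a contradiction. ∎
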